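# When can one subsample improve every estimate in the Cox proportional hazards model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities for the Cox model minimize one summary of the variance, so other estimates from the same subsample may be worse than under uniform sampling. This study finds the smallest expected subsample that matches a given uniform subsample, in asymptotic covariance, simultaneously for all regression coefficients, the cumulative baseline hazard, and all added covariates whose true coefficients are zero. The model is assumed to be correctly specified, with bounded and possibly time-dependent covariates, and subjects are sampled independently.

The optimal probabilities are unique and solve one fixed-point equation. They give a saving if and only if, with positive probability, a subject is censored before its cumulative hazard reaches $\log 2$, that is, before its median survival time. Probabilities that preserve the censoring rate never give a saving. At a fixed sampling fraction, no regular estimator can meet the same guarantee with a smaller subsample, if added covariates are observed only on the subsample. For time-fixed covariates and a uniform benchmark of at most half the data, the probabilities are explicit, and a version based on a consistent pilot attains the optimal size up to an arbitrarily small margin.

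## 1 Introduction

Subsampling makes it possible to fit the Cox proportional hazards model (Cox, 1972) when the full survival dataset is too large to analyze or too expensive to measure. A subsample is seldom used only once. The analyst estimates the coefficients, predicts survival probabilities, tries further covariates, and checks proportionality by adding interactions with time. Many of these analyses are chosen after the subsample has been drawn.

Existing subsampling probabilities are designed for a target fixed in advance. Qiao et al. (2023) considered the Cox model with time-dependent covariates and minimized a trace criterion for the coefficients, subject to the subsample having the censoring rate of the full data. Zhang et al. (2024) obtained probabilities proportional to the norms of the score residuals. Keret and Gorfine (2023) retained all failures and optimized the sampling of censored subjects. Su and Wang (2025) observed that trace-optimal probabilities need not improve each coefficient. They kept uniform sampling and improved the estimator with moments computed from the full data.

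The findings of Qiao et al. (2023) suggest a further question. Their gain over uniform sampling tends to grow with the censoring rate, but it is unevenly distributed. In their loan data, the mean squared error falls by about a third for two coefficients and hardly changes for two others. They also note that their probabilities may be suboptimal for the baseline hazard. *Is there one set of probabilities that improves on uniform sampling for all of these analyses at once, and how large can the common improvement be?*

We answer this question, in terms of asymptotic covariance under independent sampling, for a correctly specified model with bounded covariates. Call a design *safe* if it does at least as well as a benchmark uniform subsample for every linear combination of coefficient and Breslow estimates, in every Cox fit that contains the true covariates. We find the unique safe design of least expected size, for every benchmark fraction. It is smaller than the benchmark exactly when some subjects are censored before their medians.

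If the benchmark is at most half the data and the failure rate is $\bar\delta\le1/2$, the ratio of the two sizes lies between $\bar\delta$ and $4\bar\delta(1-\bar\delta)$. A design that preserves the censoring rate cannot be both safe and smaller than the benchmark. At a fixed sampling fraction, the least size is also a limit for all regular estimators, when added covariates are seen only on the subsample.

The closest criterion is that of Wang et al. (2023), who maximized the least improvement over the components of a given finite-dimensional parameter in a two-phase study. Imberg et al. (2023) treated general criteria, including E-optimality, also for a given finite-dimensional parameter. Tao et al. (2020) derived optimal two-phase designs for a specified covariate effect near zero. Our targets form an infinite-dimensional family, and the design is chosen before the target is. The simplest special case of our solution is the local case-control rule of Fithian and Hastie (2014) for binary outcomes.

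The proofs use two classical tools. One is the correspondence between hazard scores and density scores (Ritov and Wellner, 1988; Efron and Johnstone, 1990). The other is the method of proving a weighted Hardy inequality by applying the Cauchy–Schwarz inequality with a positive test function (see Muckenhoupt, 1972).

Section 2 gives the model, the optimal design and its properties. Section 3 evaluates the design in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 Cox proportional hazards model and its scores

Let $T$ be the failure time and $C$ the censoring time, and put $X=\min(T,C)$, $\delta=I(T\le C)$ and $\bar\delta=E\delta$. Let $(\mathcal F_t)_{0\le t\le\tau}$ be a filtration, satisfying the usual conditions, that describes the covariates and the censoring up to time $t$. A *process* will mean a progressively measurable process for this filtration. We use the following conditions.

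**(C1)** $C$ is a stopping time with $0<C\le\tau$, and $Z(t)$ is a bounded $p$-dimensional process. Given $\mathcal F_\tau$, the hazard of $T$ on $[0,\tau]$ is $\lambda_0(t)\exp\{\beta_0^\top Z(t)\}$, where $\lambda_0>0$ and $\Lambda_0(\tau)=\int_0^\tau\lambda_0(t)\,dt<\infty$.

**(C2)** $P(C=\tau)>0$, and the information matrix for $\beta_0$, defined in Section 2.2, is nonsingular.

Censoring may depend on the covariates in any way compatible with (C1). Define
$$
A_t=\int_0^{\min(t,C)}\exp\{\beta_0^\top Z(s)\}\,d\Lambda_0(s).
$$
This process is bounded by a constant $\bar a$, and $A_X$ is the subject's Cox–Snell residual. Integrals without limits are over $[0,\tau]$.

The record $O$ of a subject consists of $X$, $\delta$ and the history up to $X$. A function of the record has the form $\delta a_X+(1-\delta)b$, where $a$ is a process and $b$ is $\mathcal F_C$-measurable. Conditioning on $\mathcal F_\tau$ gives
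$$
E\{\delta a_X+(1-\delta)b\}=E\Big\{\int a\,e^{-A}dA+e^{-A_\tau}b\Big\}.\tag{1}
$$
For a bounded variable $\eta$ and a bounded process $a$, Fubini's theorem gives
$$
E\Big(\eta\int a\,dA\Big)=E\int E(\eta\mid\mathcal F_t)\,a_t\,dA_t.\tag{2}
$$

Let $M(t)=\delta I(X\le t)-A_{\min(t,X)}$. Let $\mathcal M$ be the space of *scores*
$$
\varphi_h=\int h\,dM=\delta h_X-\int_0^Xh\,dA,
$$
where $h$ ranges over bounded processes. Put $Q_t=\int_0^th\,dA$ and $f=h-Q$. Then $d(e^{-A}Q)=e^{-A}f\,dA$, so
$$
\varphi_h=\delta f_X-(1-\delta)(Kf)_\tau,\qquad (Kf)_t=e^{A_t}\int_0^te^{-A}f\,dA.\tag{3}
$$
Every bounded process $f$ arises in this way, from $h=f+Kf$. By (1), (3) and the identity $d(e^{-A}Q^2)=e^{-A}(2Qh-Q^2)\,dA$,
$$
E\varphi_h=0,\qquad E\varphi_h^2=E\int h^2e^{-A}dA.\tag{4}
$$

### 2.2 Subsampling-based estimation

The full data are $N$ independent records. Let $r$ be the benchmark size. Either $r=\gamma N$ with $0<\gamma<1$, or $r\to\infty$ and $r/N\to0$. In the second case we put $\gamma=0$ and $1/\gamma=\infty$.

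A *design* is a positive function $\pi$ of the record with $\pi\le1/\gamma$. Subjects are retained independently, subject $i$ with probability $(r/N)\pi(O_i)$. The expected subsample size is $rE\pi$, and $\pi\equiv1$ is the uniform benchmark. Let $R_i$ be the retention indicator and $\omega_i=NR_i/\{r\pi(O_i)\}$.

A *Cox fit* uses a bounded vector process $V$ that consists of $Z$ and possibly further covariates, so its true coefficient is $\theta_0=(\beta_0^\top,0^\top)^\top$. With $Y(t)=I(X\ge t)$, let
$$
s^{(k)}(t)=E\{Y(t)e^{\theta_0^\top V(t)}V(t)^{\otimes k}\},\qquad \bar v=s^{(1)}/s^{(0)}.
$$
We require the information matrix $H=E\{\int(V-\bar v)\,dM\}^{\otimes2}$ to be nonsingular. Define
$$
S^{(k)}(\theta,t)=\frac1N\sum_{i=1}^N\omega_iY_i(t)e^{\theta^\top V_i(t)}V_i(t)^{\otimes k}.
$$
The weighted partial likelihood and Breslow estimators are
$$
\tilde\theta=\arg\max_\theta\frac1N\sum_{i=1}^N\omega_i\delta_i\{\theta^\top V_i(X_i)-\log S^{(0)}(\theta,X_i)\},\qquad
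\tilde\Lambda(t)=\frac1N\sum_{i=1}^N\frac{\omega_i\delta_iI(X_i\le t)}{S^{(0)}(\tilde\theta,X_i)}.
$$
For $t_1,\dots,t_m\in[0,\tau]$, let $\psi$ stack the influence functions
$$
\psi_0=H^{-1}\int(V-\bar v)\,dM,\qquad
\psi_j=\int_0^{t_j}\frac{dM}{s^{(0)}}-\Big(\int_0^{t_j}\bar v\,d\Lambda_0\Big)^{\!\top}\psi_0,\tag{5}
$$
and put $\Sigma(\pi)=E(\psi\psi^\top/\pi)$.

**Theorem 1.** *Assume (C1) and (C2). Let $\pi_N$ be designs with values in a fixed compact subset of $(0,\infty)$, such that $\pi_N(O)\to\pi(O)$ in probability. Then, for every Cox fit,*
$$
\sqrt r\,\big(\tilde\theta-\theta_0,\ \tilde\Lambda(t_1)-\Lambda_0(t_1),\dots,\tilde\Lambda(t_m)-\Lambda_0(t_m)\big)\xrightarrow{d}N\{0,\Sigma(\pi)\}.
$$

Theorem 1 is of a familiar type (Lin, 2000; Breslow and Wellner, 2007). We prove it because we need it for arbitrary bounded processes. For sampling with replacement and $r=o(N)$, Zhang et al. (2024, Theorem 1) obtain a variance of the same form for time-fixed covariates. The variance displayed by Qiao et al. (2023, Theorem 2) differs in omitting the cross product of the two terms of $\int(V-\bar v)\,dM$.

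We call a design *safe* if
$$
E(\varphi^2/\pi)\le E\varphi^2\qquad\text{for all }\varphi\in\mathcal M.\tag{6}
$$
This agrees with the description in Section 1.

**Proposition 1.** *Under (C1) and (C2), a design is safe if and only if $\Sigma(1)-\Sigma(\pi)$ is positive semidefinite for every Cox fit and every finite set of times.*

### 2.3 Subsampling strategy

We minimize $E\pi$ over safe designs. Define
$$
\Psi(w)=\max\Big(1+w,\ \frac{w}{1-\gamma}\Big),\qquad\Gamma(w)=\int_0^w\Psi(x)\,dx,\qquad 0\le w\le1 .
$$
Let $\Xi$ be the set of $\mathcal F_C$-measurable variables with values in $[0,1]$. For $\xi\in\Xi$, let $W_t=E(\xi\mid\mathcal F_t)$, taken right-continuous, and put
$$
J(\xi)=E\Big\{e^{-A_\tau}(2\xi-\xi^2)-2\int\Gamma(W)e^{-A}dA\Big\}.
$$

**Theorem 2.** *Assume (C1), and let $0\le\gamma<1$.*

*(a) There is an almost surely unique $\xi\in\Xi$ such that*
$$
\xi=\Big(1-e^{A_\tau}\int e^{-A_t}\,\Psi\{E(\xi\mid\mathcal F_t)\}\,dA_t\Big)_+.\tag{7}
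$$
*It is the unique maximizer of $J$ on $\Xi$.*

*(b) For this $\xi$, the design*
$$
\pi^*=\delta\min(1+W_X,\ 1/\gamma)+(1-\delta)(1-\xi)\tag{8}
$$
*is safe. Its relative size is $\kappa_\gamma:=E\pi^*=1-J(\xi)$.*

*(c) Every safe design satisfies $E\pi\ge\kappa_\gamma$, with equality only if $\pi=\pi^*$ almost surely.*

Under (8), a censored subject has its sampling rate reduced by $\xi$. A subject who fails at time $t$ has its rate raised by $W_t$, up to the cap $1/\gamma$. This increase is the reduction that the subject could have expected had it remained under observation until censoring.

For $\gamma\le1/2$ we have $\Psi(w)=1+w$, and the cap is inactive. The design is then free of $\gamma$, and we write $\kappa$ for its relative size. When $\gamma=0$, designs can be rescaled freely, so Theorem 2 has an equivalent form. At equal expected subsample size, the optimal design has covariance at most $\kappa$ times that of uniform sampling in every Cox fit, and no design achieves a smaller common factor.

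The design $\pi^*$ need not be bounded away from zero. For $0<\varepsilon<1$, Theorem 1 applies to $\max(\pi^*,\varepsilon)$, which is safe and has relative size at most $\kappa_\gamma+\varepsilon$.

The proof also identifies the hardest target. Put
$$
q=K\Psi(W),\qquad\sigma=\min\big(C,\inf\{t:q_t\ge1\}\big),\qquad h^*_t=\{\Psi(W_t)+q_t\}I(t<\sigma).\tag{9}
$$
The score $\varphi^*=\varphi_{h^*}$ by itself forces the lower bound in Theorem 2(c).

### 2.4 The role of censoring

**Theorem 3.** *Assume (C1), and let $0\le\gamma<1$.*

*(a) $\kappa_\gamma<1$ if and only if $P(\delta=0,\ A_X<\log2)>0$.*

*(b) If $C$ is replaced by a stopping time $C'$ with $0<C'\le C$, then $\kappa_\gamma$ does not increase.*

*(c) Let $\gamma\le1/2$. Failures before $\sigma$ make up exactly half of the expected subsample:*
$$
E\{\pi^*\delta I(X<\sigma)\}=\kappa/2 .
$$
*Moreover, $\kappa\ge\bar\delta$. If $\bar\delta\le1/2$, then $\kappa\le4\bar\delta(1-\bar\delta)$, with equality when $A_\tau$ is constant.*

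*(d) Every safe design has $\pi\ge1$ almost surely on $\{\delta=1\}$. If a safe design has $E\pi\le1$ and preserves the censoring rate, meaning that $E(\delta\pi)=\bar\delta\,E\pi$, then $\pi=1$ almost surely.*

For time-fixed covariates, $A_X<\log2$ means that $X$ precedes the conditional median of $T$ given $Z$. If no subject is censored that early, every nonuniform design with $E\pi=1$ is worse than uniform sampling for some target.

Part (c) describes the optimum as a one-to-one case-control design. Its cases are the failures before $\sigma$, and its controls are all other subjects, including later failures. When $A_\tau$ is a constant not exceeding $\log 2$, the design is $\pi^*=2|\delta-\bar\delta|$, which is the rule of Fithian and Hastie (2014).

Part (d) applies to the constraint imposed by Qiao et al. (2023). Under that constraint and at equal size, any departure from uniform sampling makes some target worse. The potential loss is substantial. At the failure rate of their loan data, 13.51%, part (c) gives $\kappa<0.47$ for any model satisfying (C1).

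### 2.5 A bound for all regular estimators

Inverse probability weighting is generally inefficient, so a better estimator might be expected to need a smaller subsample. For the hardest target it does not.

Let $\zeta$ be a random sign, equal to $\pm1$ with equal probabilities and independent of everything else. Add $\zeta$ to $\mathcal F_0$, which leaves the solution of (7) unchanged. The covariate $\zeta h^*_t$ represents a binary marker whose effect has a given shape over time. Suppose that the records $O_i$ are available for all $N$ subjects, that $\zeta_i$ is observed only for retained subjects, and that the design is a function of $O$.

**Theorem 4.** *Assume (C1) and (C2), and let $r=\gamma N$ with $0<\gamma<1$. There is a family of laws $P_\theta$, $|\theta|<1$, with $P_0$ the true law, each satisfying (C1) with hazard*
$$
\lambda_0(t)\exp\{\beta_0^\top Z(t)+\theta\zeta h_t^*\},
$$
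*such that under any design $\pi$ the Fisher information per subject at $\theta=0$ satisfies*
$$
\mathcal I(\pi)\le\gamma\,(E\varphi^{*2}+E\pi-\kappa_\gamma).
$$
*Under the uniform benchmark, $\sqrt N$ times the partial likelihood estimator of this coefficient has asymptotic variance $1/(\gamma E\varphi^{*2})$. Hence, if $E\pi<\kappa_\gamma$, every regular estimator of $\theta$ under $\pi$ has a strictly larger asymptotic variance.*

Along this family, the law of the censoring and covariate history varies with $\zeta$, as (C1) permits. The bound therefore covers augmented, calibrated and likelihood estimators that are regular in the model (C1). It does not cover methods that compute summaries of the added covariate over the full data, such as that of Su and Wang (2025).

### 2.6 Explicit probabilities and implementation

Suppose now that $Z$ is time-fixed, that $\mathcal F_t$ is generated by $Z$ and the censoring process, and that $\gamma\le1/2$. Given $Z=z$, let $c=\Lambda_0(C)e^{\beta_0^\top z}$. Write $\nu$ for its conditional law and $\bar c$ for the right endpoint of the support of $\nu$. For $0\le u<v\le\bar c$, define
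$$
g(u,v)=2E_\nu\{e^{u-\min(c,v)}\mid c>u\},\qquad
u^*=\max\Big\{v\in[0,\bar c]:\int_0^vg(u,v)\,du\le1\Big\}.\tag{10}
$$
On the cumulative hazard scale, $g(u,v)/2$ is the probability that a subject at risk at $u$ is not seen to fail by $v$. For a subject with residual $u=A_X$, put
$$
\pi=\begin{cases}
\int_0^{\min(u,u^*)}g(x,u^*)\,dx,&\delta=0,\\[3pt]
g(u,u^*)-\int_0^ug(x,u^*)\,dx,&\delta=1,\ u<u^*,\\[3pt]
1,&\delta=1,\ u\ge u^*.
\end{cases}\tag{11}
$$

**Algorithm 1.**

1. *Pilot estimates.* From a separate pilot sample, estimate $\beta_0$, $\Lambda_0$ and the conditional law of $C$ on $[0,\tau]$ given $Z$. If censoring is independent of $Z$, the Kaplan–Meier estimator can be used for the last of these.
2. *Probabilities.* Substitute the estimates into $u$, $\nu$, (10) and (11) to obtain $\hat\pi$. Retain each subject with probability $(r/N)\max(\hat\pi,\varepsilon)$.
3. *Estimation.* Carry out any Cox fit with the corresponding weights.

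**Theorem 5.** *Assume (C1), (C2) and the setting of this subsection.*

*(a) The design (11) equals $\pi^*$ almost surely.*

*(b) Let the pilot be independent of the $N$ records. Suppose that, almost surely, the estimate of $\beta_0$ converges to $\beta_0$, the nonnegative estimate of $\Lambda_0$ converges uniformly to $\Lambda_0$, and the estimated conditional censoring law converges weakly to the true one for almost every $z$. Fix $0<\varepsilon<1$. Then the subsample size of Algorithm 1, divided by $r$, converges in probability to a constant not exceeding $\kappa+\varepsilon$. For every Cox fit, the normal limit of Theorem 1 holds with covariance at most $\Sigma(1)$.*

For time-dependent covariates, evaluating (7) requires a model for the future covariates and censoring. A simpler design needs only the residual $u=A_X$. For $\gamma\le1/2$, take
$$
\pi=2\delta+(1-\delta)\frac{2(e^u-1)}{2e^u-1}.\tag{12}
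$$
Under (C1), this design is safe and has $E\pi\le4\bar\delta$, as shown at the end of Appendix A.3.

## 3 Numerical illustration

Let $Z$ be time-fixed and $\gamma\le1/2$. Suppose that the censoring hazard before $\tau$ is $(1-\alpha)/\alpha$ times the failure hazard, and that $\tau$ exceeds every conditional median. Thus $1-\alpha$ is the proportion censored among subjects who leave before $\tau$. Formula (10) gives
$$
g(u,v)=2\{1-\alpha+\alpha e^{-(v-u)/\alpha}\},\qquad(1-\alpha)u^*+\alpha^2(1-e^{-u^*/\alpha})=\tfrac12 .
$$
Appendix A.4 shows that $\kappa=E\varphi^{*2}$. With $x=e^{-u^*/\alpha}$, (4) then yields
$$
\kappa=\int_0^{u^*}g(u,u^*)^2e^{-u/\alpha}du=4\alpha\{(1-\alpha)^2(1-x)+2(1-\alpha)xu^*+\alpha^2x(1-x)\}.
$$
Table 1 evaluates these formulas; no simulation is involved.

*Table 1. The optimal safe design under proportional censoring.*

| Proportion censored, $1-\alpha$ | 0 | 0.30 | 0.50 | 0.70 | 0.90 | 0.95 |
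|---|---|---|---|---|---|---|
| Threshold $u^*$ | 0.693 | 0.665 | 0.639 | 0.603 | 0.544 | 0.524 |
| $\pi^*$ for the earliest failures | 1.00 | 1.14 | 1.28 | 1.48 | 1.80 | 1.90 |
| Relative size $\kappa$ | 1.00 | 0.91 | 0.82 | 0.66 | 0.32 | 0.18 |

For example, when $1-\alpha=0.9$, about one third as many subjects suffice to match uniform sampling asymptotically in every Cox fit.

## 4 Conclusions

In a correctly specified Cox model with bounded covariates, a single subsampling design can improve all estimates exactly when some censoring occurs before the median. We have found the largest common improvement and the unique design that gives it. Whenever an improvement is possible, that design has a lower censoring rate than the full data.

Several questions remain. The guarantee is asymptotic, and it does not cover an omitted covariate with a fixed nonzero effect. We have proved consistency of the estimated design only for time-fixed covariates and $\gamma\le1/2$. It would also be useful to solve the same problem for competing risks and recurrent events.

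## Appendix

### A.1 Proof of Theorem 1

The pairs $(O_i,\omega_i)$ are independent and identically distributed for each $N$. They satisfy $E(\omega_i\mid O_i)=1$ and $\omega_i=O(N/r)$ uniformly, so $E(\omega_i^2\mid O_i)=O(N/r)$. By Chebyshev's inequality, weighted averages of bounded functions of the record converge to their means.

In particular, $N^{-1}\sum_i\omega_iY_i(\tau)\to P(X=\tau)>0$. Hence $s^{(0)}$ is bounded away from zero. With probability tending to one, so is $S^{(0)}$, uniformly in $t$ and in $\theta$ near $\theta_0$.

We use two estimates. First, for $k=0,1,2$,
$$
\frac1N\sum_i\omega_i\delta_i\|S^{(k)}(\theta_0,X_i)-s^{(k)}(X_i)\|^2=O_P(r^{-1}).\tag{13}
$$
Indeed, given $(O_i,\omega_i)$, the other subjects contribute a centered sum of variance $O(r^{-1})$ to the difference, and subject $i$ contributes $O(r^{-1})$.

Second, let $m$ be a bounded kernel with $E\{m(O_1,O_2)\mid O_1\}=0$, and put $\bar m(O_2)=E\{m(O_1,O_2)\mid O_2\}$. Then
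$$
\frac1{N^2}\sum_{i,j}\omega_i\omega_jm(O_i,O_j)=\frac1N\sum_j\omega_j\bar m(O_j)+O_P(r^{-1}).\tag{14}
$$
This follows from Hoeffding's decomposition. The diagonal has absolute mean $O(r^{-1})$, and the degenerate part has second moment $O\{N^{-2}(N/r)^2\}$.

The weighted score at $\theta_0$ is
$$
U=\frac1N\sum_i\omega_i\delta_i\Big\{V_i-\bar v-\frac{S^{(1)}-\bar vS^{(0)}}{S^{(0)}}\Big\}(X_i).
$$
By (13), replacing the denominator by $s^{(0)}$ changes $U$ by $O_P(r^{-1})$. Apply (14) with
$$
m(O_i,O_j)=\delta_i\{Y_je^{\theta_0^\top V_j}(V_j-\bar v)/s^{(0)}\}(X_i).
$$
Since $E\{\delta a(X)\}=\int a\,s^{(0)}d\Lambda_0$ for nonrandom $a$, we obtain
$$
U=\frac1N\sum_i\omega_i\int(V_i-\bar v)\,dM_i+O_P(r^{-1}).
$$
By (13), the negative Hessian at $\theta_0$ converges to $H$. The third derivatives are bounded by a constant times $N^{-1}\sum_i\omega_i$. Concavity and Taylor's formula therefore give $\tilde\theta-\theta_0=H^{-1}U+o_P(r^{-1/2})$.

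For the Breslow estimator evaluated at $\theta_0$, expand $1/S^{(0)}$ to first order about $1/s^{(0)}$. The remainder is $O_P(r^{-1})$ by (13). Applying (14) to the linear term gives
$$
\Lambda_0(t)+\frac1N\sum_i\omega_i\int_0^t\frac{dM_i}{s^{(0)}}+O_P(r^{-1}).
$$
The derivative of this estimator in $\theta$ at $\theta_0$ converges to $-\int_0^t\bar v\,d\Lambda_0$, and its second derivative is $O_P(1)$ uniformly near $\theta_0$.

The vector in the theorem thus equals $(\sqrt r/N)\sum_i\omega_i\psi(O_i)+o_P(1)$. The summands are centered and uniformly $O(r^{-1/2})$. Their total covariance is $E(\psi\psi^\top/\pi_N)$, which tends to $\Sigma(\pi)$. The Lindeberg theorem completes the proof. ∎

### A.2 Proof of Proposition 1

Linear combinations of the components of $\psi$ belong to $\mathcal M$, so safety implies the matrix inequalities.

Conversely, assume the matrix inequalities. Fix a bounded process $h$, and put $\bar h(t)=E\{Y(t)e^{\beta_0^\top Z(t)}h_t\}/s^{(0)}(t)$. Take $V=(Z^\top,h)^\top$ if its information matrix is nonsingular, and $V=Z$ otherwise. In both cases, $\int(h-\bar h)\,dM$ is almost surely a linear combination of the components of $\psi_0$. In the second case this follows from the singularity and (C2).

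By (5), inequality (6) therefore holds for $\int(h-\bar h+b/s^{(0)})\,dM$ whenever $b$ is a step function. Let $b$ tend to $\bar hs^{(0)}$ in $L^2(d\Lambda_0)$. By (4), these scores converge to $\varphi_h$ in $L^2$. Fatou's lemma along an almost surely convergent subsequence gives (6) for $\varphi_h$. ∎

### A.3 Proof of Theorem 2

*Existence and uniqueness.* The set $\Xi$ is closed, bounded and convex in $L^2$. Since $\Gamma$ is convex and Lipschitz and $e^{-A_\tau}\ge e^{-\bar a}$, the functional $J$ is continuous and strictly concave. It therefore has a unique maximizer.

Write $q=K\Psi(W)$. By (2), the derivative of $J$ at $\xi$ toward $\xi'\in\Xi$ is
$$
2E\{e^{-A_\tau}(\xi'-\xi)(1-q_\tau-\xi)\}.
$$
The variable $\xi$ is the maximizer exactly when this is nonpositive for all $\xi'\in\Xi$. If (7) holds, the integrand is nonpositive pointwise. Conversely, take $\xi'=(1-q_\tau)_+$, which lies in $\Xi$ because $q_\tau=q_C\ge0$. Then
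$$
(\xi'-\xi)(1-q_\tau-\xi)\ge(\xi'-\xi)^2,
$$
so a maximizer satisfies (7). This proves (a). This argument does not use $C>0$.

*Safety.* Since $A_\tau>0$, we have $q_\tau>0$ and $\xi<1$, so $\pi^*$ is a design. The two branches of $\Psi$ meet where $1+w=1/\gamma$. Checking each branch, and using (7), gives
$$
1-\frac1{\pi^*}=\frac{W_X}{\Psi(W_X)}\ \text{ on }\{\delta=1\},\qquad
\frac1{\pi^*}-1=\frac{\xi}{q_\tau}\ \text{ on }\{\delta=0\}.\tag{15}
$$
Write $\varphi\in\mathcal M$ in the form (3). The Cauchy–Schwarz inequality gives
$$
(Kf)_\tau^2\le q_\tau\,e^{A_\tau}\int\frac{f^2}{\Psi(W)}e^{-A}dA .
$$
By (1), (2) and (15),
$$
\begin{aligned}
E\Big\{(1-\delta)\varphi^2\Big(\frac1{\pi^*}-1\Big)\Big\}
&=E\Big\{e^{-A_\tau}\xi\,\frac{(Kf)_\tau^2}{q_\tau}\Big\}
\le E\Big\{\xi\int\frac{f^2}{\Psi(W)}e^{-A}dA\Big\}\\
&=E\int\frac{Wf^2}{\Psi(W)}e^{-A}dA
=E\Big\{\delta\varphi^2\Big(1-\frac1{\pi^*}\Big)\Big\}.
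\end{aligned}
$$
Rearranging gives (6).

*The size.* Equation (7) implies $\xi-\xi^2=\xi q_\tau$. Hence, by (2),
$$
E\{e^{-A_\tau}(\xi-\xi^2)\}=E\int W\Psi(W)e^{-A}dA.
$$
Also $2\Gamma(w)-w\Psi(w)=\min(w,1/\gamma-1)$, as differentiation on each branch shows. Therefore
$$
J(\xi)=E(e^{-A_\tau}\xi)-E\int\min(W,1/\gamma-1)e^{-A}dA=1-E\pi^*.
$$
This proves (b).

*Optimality.* The process $q$ is continuous and nondecreasing, with $dq=\{\Psi(W)+q\}\,dA$. Thus $\int_0^th^*dA=q_{\min(t,\sigma)}$ and $q_\sigma=1-\xi$. On the event $\{\sigma\le t<C\}$, which belongs to $\mathcal F_t$, we have $\xi=0$ and hence $W_t=0$ almost surely. By (1), it follows that $W_X=0$ almost surely for failures at or after $\sigma$. Consequently,
$$
\varphi^*=\begin{cases}\Psi(W_X),&\delta=1,\ X<\sigma,\\-1,&\delta=1,\ X\ge\sigma,\\-(1-\xi),&\delta=0.\end{cases}\tag{16}
$$
For censored subjects, $W_X=W_C=\xi$ by optional sampling. Comparing (16) with (8) and (15) gives, in all three cases,
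$$
\pi^*=\min(|\varphi^*|,1/\gamma),\qquad\varphi^*/\pi^*=\varphi^*-W_X.\tag{17}
$$
For any score, (1)–(3) give
$$
E(W_X\varphi)=E\int Wfe^{-A}dA-E\Big(\xi\int fe^{-A}dA\Big)=0 .
$$
Multiplying the second identity in (17) by $\varphi^*$ and taking expectations now gives
$$
E(\varphi^{*2}/\pi^*)=E\varphi^{*2}.\tag{18}
$$

By the first identity in (17), $\pi^*$ is the unique minimizer of $x+\varphi^{*2}/x$ over $0<x\le1/\gamma$. Hence, for any safe design,
$$
E\pi\ge E\Big(\pi+\frac{\varphi^{*2}}{\pi}\Big)-E\varphi^{*2}\ge E\Big(\pi^*+\frac{\varphi^{*2}}{\pi^*}\Big)-E\varphi^{*2}=E\pi^* .
$$
Equality requires $\pi=\pi^*$ almost surely. This proves (c). ∎

*The design (12).* For a censored subject, $u=A_\tau$ and $1/\pi-1=1/\{2(e^u-1)\}$. The Cauchy–Schwarz inequality gives $(Kf)_\tau^2\le(e^{A_\tau}-1)\{K(f^2)\}_\tau$. Thus, by (1),
$$
E\{(1-\delta)\varphi^2(1/\pi-1)\}\le\tfrac12E(\delta\varphi^2),
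$$
which is (6). On $\{\delta=0\}$ we have $\pi\le2(1-e^{-A_\tau})$. Since $E(1-e^{-A_\tau})=\bar\delta$, it follows that $E\pi\le4\bar\delta$.

### A.4 Proof of Theorem 3

(a) Since $J(0)=0$ and the maximizer is unique, $\kappa_\gamma=1$ exactly when $\xi=0$ solves (7). This happens exactly when $e^{A_\tau}-1\ge1$ almost surely. By (1), $P(A_\tau<\log2)>0$ is equivalent to $P(\delta=0,A_X<\log2)>0$.

(b) Let $J'$ be the functional for $C'$, and put $\xi'=W_{C'}$. Then $E(\xi'\mid\mathcal F_t)=W_t$ on $\{t<C'\}$. Conditional Jensen's inequality and $A_{C'}\le A_C$ give
$$
E\{e^{-A_{C'}}(2\xi'-\xi'^2)\}\ge E\{e^{-A_C}(2\xi-\xi^2)\}.
$$
The integral in $J'(\xi')$ is the integral in $J(\xi)$ stopped at $C'$, and its integrand is nonnegative. Hence $J'(\xi')\ge J(\xi)$, and the claim follows from Theorem 2.

(c) When $\gamma\le1/2$, (16) gives $|\varphi^*|\le2$. Then (17) and (18) give $\pi^*=|\varphi^*|$ and $\kappa=E\varphi^{*2}$. The score $\varphi^*$ has mean zero and is positive exactly on $B=\{\delta=1,X<\sigma\}$. Therefore
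$$
\frac\kappa2=E(\pi^*I_B)=\operatorname{cov}(\varphi^*,I_B)\le[\kappa P(B)\{1-P(B)\}]^{1/2}.
$$
Since $P(B)\le\bar\delta$, the upper bound follows when $\bar\delta\le1/2$. The lower bound holds because $\pi^*\ge1$ on failures.

If $A_\tau$ is constant and $\bar\delta\le1/2$, the constant $\xi=1-2\bar\delta$ solves (7). Then $\pi^*=2|\delta-\bar\delta|$ and $\kappa=4\bar\delta(1-\bar\delta)$.

(d) Write $\pi=a_X$ on failures. Suppose that, for some $0<\rho<1$, the set $\{a\le\rho\}$ has positive measure under $e^{-A}dA\,dP$. For each $\eta>0$, there is a $u$ such that
$$
f_t=I(a_t\le\rho,\ u\le A_t<u+\eta)
$$
has $\mu:=E\int fe^{-A}dA>0$. The score (3) then satisfies $E(\delta\varphi^2)=\mu$. Since $\int fe^{-A}dA\le\eta$, it also satisfies
$$
E\{(1-\delta)\varphi^2\}=E\Big\{e^{A_\tau}\Big(\int fe^{-A}dA\Big)^2\Big\}\le e^{\bar a}\eta\mu .
$$
Safety implies $1/\rho\le1+e^{\bar a}\eta$, which is false for small $\eta$. Hence $\pi\ge1$ on failures.

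Under the further assumptions, $\bar\delta\le E(\delta\pi)=\bar\delta E\pi\le\bar\delta$. Thus $\pi=1$ on failures and $E\{(1-\delta)\pi\}=1-\bar\delta$. Inequality (6) reduces to
$$
E\{(1-\delta)\varphi^2/\pi\}\le E\{(1-\delta)\varphi^2\}.
$$
Take $h=kI(A<1/k)$. On $\{\delta=0\}$, $|\varphi_h|=\min(1,kA_\tau)$ increases to one as $k\to\infty$. Hence $E\{(1-\delta)/\pi\}\le1-\bar\delta$. It follows that $E\{(1-\delta)(\pi+1/\pi-2)\}\le0$, so $\pi=1$ for censored subjects as well. ∎

### A.5 Proof of Theorem 4

Under $P_\theta$, give $\zeta$ and the covariate and censoring history the joint density $1-\theta\zeta\xi$ relative to their true law. This is a probability density because $|\theta\zeta\xi|<1$ and $E(\zeta\xi)=0$. Given these variables, let $T$ have the hazard in the theorem.

Put $A^\theta_t=\int_0^te^{\theta\zeta h^*}dA$. By (1) and (2), for $a$ and $b$ that may also depend on $\zeta$,
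$$
E_\theta\{\delta a_X+(1-\delta)b\}
=E\Big\{\int(1-\theta\zeta W)\,a\,e^{\theta\zeta h^*-A^\theta}dA+(1-\theta\zeta\xi)e^{-A^\theta_\tau}b\Big\}.
$$
Comparison with (1) shows that the likelihood ratio of $(O,\zeta)$ is
$$
L_\theta=(1-\theta\zeta W_X)\exp(\theta\zeta\delta h_X^*-A_X^\theta+A_X).
$$
By (17), its derivative at zero is $\zeta(\varphi^*-W_X)=\zeta s$, where $s=\varphi^*/\pi^*$.

The retention probability $\gamma\pi(O)$ depends on neither $\theta$ nor $\zeta$. The observed likelihood ratio is therefore $L_\theta$ for a retained subject, and the average of $L_\theta$ over $\zeta=\pm1$ otherwise. Near zero, both are bounded away from zero and have uniformly bounded first two derivatives. The observed model is thus differentiable in quadratic mean, with score $R\zeta s$ and information $\mathcal I(\pi)=\gamma E(\pi s^2)$.

By (17), $s^2=1$ where $\pi^*<1/\gamma$. Elsewhere, $s^2\ge1$ and $\pi\le\pi^*$. Hence $(\pi-\pi^*)(s^2-1)\le0$, and (18) gives
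$$
E(\pi s^2)\le E(\pi^*s^2)+E\pi-\kappa_\gamma=E\varphi^{*2}+E\pi-\kappa_\gamma .
$$

In the Cox fit with $V=(Z^\top,\zeta h^*)^\top$, the symmetry of $\zeta$ makes the last component of $\bar v$ zero and the matrix $H$ block diagonal. The last diagonal entry of $H$ is $E\varphi^{*2}>0$. Theorem 1 then gives the stated variance under uniform sampling.

Finally, by the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of $\sqrt N(\hat\theta-\theta)$ for a regular estimator is the convolution of $N\{0,1/\mathcal I(\pi)\}$ with another law. Its variance is at least $1/\mathcal I(\pi)$. ∎

### A.6 Proof of Theorem 5

(a) The solution $\xi$ is a function of $(Z,C)$, and $W_t=E(\xi\mid Z,C>t)$ on $\{C>t\}$. Condition on $Z=z$ and change to the cumulative hazard scale. Equation (7) becomes $\xi=\{1-q(c)\}_+$, where
$$
q(u)=e^u\int_0^ue^{-v}\{1+w(v)\}\,dv,\qquad w(v)=E_\nu[\{1-q(c)\}_+\mid c>v],\tag{19}
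$$
and we set $w(v)=0$ for $v\ge\bar c$. For any law $\nu$ on $[0,\infty)$ with bounded support, (19) has exactly one solution. This follows from the proof of Theorem 2(a), applied with $A_t=\min(t,c)$. The design (8) equals $1+w(u)$ for a failure and $\min\{1,q(u)\}$ for a censored subject.

Let $u_0=\min(\bar c,\inf\{u:q(u)\ge1\})$ and $b=\min(c,u_0)$. Then $q(b)=1-\xi$, and $w=0$ on $[u_0,\infty)$. For $u<u_0$ and $c>u$,
$$
e^{-b}(1-\xi)-e^{-u}q(u)=\int_u^{u_0}I(c>v)e^{-v}\{1+w(v)\}\,dv .
$$
Given $c>u$, the right side has expectation $E_\nu\{(1+\xi)(e^{-u}-e^{-b})\mid c>u\}$. Rearranging gives
$$
1+w(u)+q(u)=g(u,u_0).
$$
The left side equals $q'(u)$ almost everywhere, so $q(u)=\int_0^ug(x,u_0)\,dx$ for $u\le u_0$. This proves (11) with $u_0$ in place of $u^*$.

It remains to show that $u_0=u^*$. Put $G(v)=\int_0^vg(u,v)\,du$, and let $v<v'\le\bar c$. For $u<v$, we have $g(u,v')-g(u,v)\ge-2e^u(e^{-v}-e^{-v'})$. For $v\le u<v'$, we have $g(u,v')\ge2e^{u-v'}$. Integration gives
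$$
G(v')-G(v)\ge2(e^{-v}-e^{-v'})>0.
$$
Also $G(u_0)=q(u_0)\le1$, with equality if $u_0<\bar c$. Hence $u_0=u^*$.

(b) We first show that the solution of (19) depends continuously on $\nu$. Let $\nu_k\to\nu$ weakly, with uniformly bounded supports, and let $(q_k,w_k)$ be the corresponding solutions. Since $0\le w_k\le1$, the functions $q_k$ are uniformly Lipschitz on bounded intervals. Consider a subsequence on which they converge locally uniformly to some $q_\infty$. Whenever $v_k\to v<\bar c$ and $\nu\{v\}=0$, weak convergence gives
$$
w_k(v_k)\to E_\nu[\{1-q_\infty(c)\}_+\mid c>v].
$$
By dominated convergence, $q_\infty$ solves (19) on $[0,\bar c]$. Uniqueness gives $q_\infty=q$ there. Thus, along the whole sequence, $q_k(v_k)\to q(v)$ whenever $v_k\to v\le\bar c$. In addition, $w_k(v_k)\to w(v)$ if $v<\bar c$ and $\nu\{v\}=0$.

Now fix a realization of the pilots for which the assumed convergences hold. For almost every $z$, the estimated laws $\nu_k$ converge weakly to $\nu$ and have uniformly bounded supports. The estimated residuals $u_k$ converge to $u$. There are two cases.

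- For a failure, $\hat\pi=1+w_k(u_k)$. Almost surely, $u<\bar c$ and $\nu\{u\}=0$, since failure residuals have a density given $Z$.
- For a censored subject, $\hat\pi=\min[1,q_k\{\min(u_k,\bar c_k)\}]$. Here $\min(u_k,\bar c_k)\to u$, because $u\le\bar c\le\liminf_k\bar c_k$.

Hence $\hat\pi\to\pi^*$ for almost every record.

The designs $\max(\hat\pi,\varepsilon)$ take values in $[\varepsilon,2]$. Theorem 1 therefore applies conditionally on the pilot, and hence unconditionally. The limiting design $\max(\pi^*,\varepsilon)$ is safe and has mean at most $\kappa+\varepsilon$. Chebyshev's inequality gives the assertion about the subsample size. ∎
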